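\documentclass[10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mat}{Mat}
\newcommand{\q}[1]{\breve{\mathbf{#1}}}

\begin{document}

\title{A Counting Proof of Exact Recovery for\\ Separable Quaternion Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polarized signals can be stored as quaternion matrices whose entries are Stokes vectors. Such a matrix is $r$-separable if $r$ of its columns, the sources, generate all the others with nonnegative weights. The main theorem of Pan and Ng states that the quaternion successive projection algorithm (QSPA) finds the sources when the real rank of the matrix is $r$. In this paper, we prove this theorem by counting. One identity shows that no source contributes to two selected columns. Since $r$ columns are selected and there are only $r$ sources, each selected column is a multiple of a single source. The argument needs neither the correctness of earlier selections nor the linear independence of the projected sources, on which the standard proof rests. It also gives a partial recovery guarantee when the rank is less than $r$.
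\end{abstract}

\section{Introduction}

The polarization state of light is recorded by four real numbers, the Stokes parameters, which together form one quaternion. A spectro-polarimetric image is thus a quaternion matrix with one column per pixel. Flamant, Miron and Brie \cite{FMB} modelled this matrix as the product of a quaternion source matrix and a nonnegative activation matrix. Pan and Ng \cite{PN} added the separability assumption, under which every source occurs as a pixel, and proposed QSPA to locate those pixels. Their main result \cite[Theorem 1]{PN} says that QSPA succeeds on noiseless data whose real rank equals the number of sources.

QSPA normalizes the columns and then runs the successive projection algorithm (SPA) of Ara\'ujo et al.\ \cite{Araujo} on their real components. The simplest earlier route to the theorem that we know is therefore to normalize and repeat the noiseless analysis of SPA by Gillis and Vavasis \cite[Lemma 1 and Theorem 1]{GV}, which is the work closest to ours. Compact versions based on the triangle inequality appear in \cite{Ma,Gillis,Fu}. For the noisy case, we refer the reader to \cite{GV,BG}.

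That analysis is an induction on the selected columns. One assumes that the earlier selections are sources, and checks that the remaining sources are still linearly independent after projection. They are then nonzero and pairwise distinct, so a strict convexity lemma excludes every mixed column from the next selection. Our proof does not try to exclude a mixed column at the step where it might be selected. It observes that such a selection would use up two sources at once, leaving too few for $r$ steps.

\subsection{Contributions and outline of this paper}

This paper makes two contributions.

1) We prove \cite[Theorem 1]{PN} in full, allowing repeated columns and arbitrary tie-breaking. After normalization, the proof uses only subadditivity of rank, the expansion of a square and the pigeonhole principle. The normalization is taken from \cite{PN} and adapts the usual $\ell_1$ scaling \cite{GV}. The expansion is the classical variance identity, a form of the strict convexity used in \cite{GV}. What is new, to our knowledge, is the count of disjoint supports that replaces the induction.

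2) We show that the same count applies to data of real rank $\rho<r$, where QSPA still finds at least $2\rho-r$ sources.

Section 2 fixes the notation, and Section 3 describes separable matrices and their normalization. Section 4 contains the algorithm and the proofs. Section 5 concludes.

\section{Preliminaries}

Bold letters denote vectors and matrices, and a breve marks a quaternion quantity. The $j$-th column of $\q{M}$ is $\q{m}_j$.

\subsection{Quaternion}

We write a quaternion number, vector or matrix in terms of its four real components,
\[
\q{Q}=\mathcal{S}_0(\q{Q})+\mathtt{i}\mathcal{S}_1(\q{Q})+\mathtt{j}\mathcal{S}_2(\q{Q})+\mathtt{k}\mathcal{S}_3(\q{Q}).
\]
For $\q{Q}\in\mathbb{H}^{m\times n}$, stacking the components vertically gives $\mat(\q{Q})\in\mathbb{R}^{4m\times n}$. We call $\rank(\mat(\q{Q}))$ the \emph{real rank} of $\q{Q}$. With
\[
\langle\q{a},\q{b}\rangle=\sum_{l=0}^3\mathcal{S}_l(\q{a})^T\mathcal{S}_l(\q{b}),
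\qquad \|\q{a}\|_2^2=\langle\q{a},\q{a}\rangle,
\]
the space $\mathbb{H}^m$ is a real Euclidean space of dimension $4m$.

\subsection{Stokes parameters}

The physically admissible Stokes vectors form the set
\[
\mathbb{H}_S=\Big\{S_0+\mathtt{i}S_1+\mathtt{j}S_2+\mathtt{k}S_3 \;:\; S_0\ge\sqrt{S_1^2+S_2^2+S_3^2}\Big\}.
\]
For $\q{a}\in\mathbb{H}_S^m$, put $f(\q{a})=\|\mathcal{S}_0(\q{a})\|_1$. By the definition of $\mathbb{H}_S$, this is the sum of the real parts of the entries of $\q{a}$, and it is positive unless $\q{a}=0$.

\section{Definition and Properties}

\begin{defn}[\cite{PN}]\label{def:sep}
A matrix $\q{M}\in\mathbb{H}_S^{m\times n}$ is \emph{$r$-separable} if
\[
\q{M}=\q{W}\mathbf{H},\qquad \q{W}=\q{M}(:,\mathcal{K}^*),\qquad \mathbf{H}\in\mathbb{R}_+^{r\times n},
\]
for a set $\mathcal{K}^*$ of $r$ column indices, with $r$ as small as possible. The columns $\q{w}_1,\dots,\q{w}_r$ of $\q{W}$ are the \emph{sources}.
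\end{defn}

Zero columns cannot be normalized. Deleting them changes neither the sources nor the real rank, so we assume that there are none. Define the normalized columns and sources by
\[
\q{x}_j=\q{m}_j/f(\q{m}_j),\qquad \q{y}_i=\q{w}_i/f(\q{w}_i).
\]
Each $\q{y}_i$ is one of the $\q{x}_j$. Normalization preserves the real rank, and it makes the weights sum to one, as we now verify.

\begin{property}\label{prop:convex}
The numbers $u_{ij}=h_{ij}f(\q{w}_i)/f(\q{m}_j)\ge0$ satisfy
\[
\q{x}_j=\sum_{i=1}^r u_{ij}\q{y}_i,\qquad \sum_{i=1}^r u_{ij}=1,\qquad j=1,\dots,n.
\]
\end{property}

\begin{proof}
The first equation is $\q{m}_j=\sum_i h_{ij}\q{w}_i$ divided by $f(\q{m}_j)$. Summing the real parts of the entries on both of its sides gives the second.
\end{proof}

The \emph{support} of column $j$ is the nonempty set $\mathcal{I}_j=\{i: u_{ij}>0\}\subseteq\{1,\dots,r\}$.

\section{Algorithm}

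\subsection{Quaternion SPA}

Algorithm \ref{alg:qspa} is the method of \cite{PN}, written column by column. We call $\q{p}$ the \emph{pivot} of a step.

\begin{algorithm}[H]
\caption{QSPA \cite{PN}}\label{alg:qspa}
\begin{algorithmic}[1]
\REQUIRE $\q{M}\in\mathbb{H}_S^{m\times n}$ and the number $r$ of sources.
\ENSURE The index set $\mathcal{K}=\{k_1,\dots,k_r\}$.
\STATE \textbf{Normalization:} $\q{Z}\leftarrow(\q{x}_1,\dots,\q{x}_n)$.
\FOR{$t=1,\dots,r$}
\STATE \textbf{Selection:} choose any $k_t\in\arg\max_j\|\q{z}_j\|_2$ and set $\q{p}\leftarrow\q{z}_{k_t}$.
\STATE \textbf{Projection:} $\q{z}_j\leftarrow\q{z}_j-\dfrac{\langle\q{p},\q{z}_j\rangle}{\|\q{p}\|_2^2}\,\q{p}$ for all $j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 1]{PN}}]\label{thm:main}
Let $\q{M}\in\mathbb{H}_S^{m\times n}$ be $r$-separable with $\rank(\mat(\q{M}))=r$. However ties are broken, QSPA completes its $r$ steps, and $\q{M}(:,\mathcal{K})$ equals $\q{W}$ up to permutation and positive scaling of the columns.
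\end{theorem}

\begin{proof}
The matrix $\q{Z}$ starts with real rank $r$, and each step subtracts a matrix of real rank one. Hence $\q{Z}\neq0$ at the start of each of the $r$ steps, and every pivot is nonzero.

Let $\q{v}_i$ denote the current value of the column of $\q{Z}$ that started as the source $\q{y}_i$. A step applies the same real linear map to all columns, so the relations $\q{z}_j=\sum_i u_{ij}\q{v}_i$ of Property \ref{prop:convex} hold throughout. When an index $k$ is selected, we have $\q{p}=\sum_i u_{ik}\q{v}_i$, and $\|\q{v}_i\|_2\le\|\q{p}\|_2$ for all $i$. Expanding the squares and using $\sum_i u_{ik}=1$ gives
\begin{equation}\label{eq:var}
\sum_{i=1}^r u_{ik}\|\q{v}_i-\q{p}\|_2^2
=\sum_{i=1}^r u_{ik}\|\q{v}_i\|_2^2-\|\q{p}\|_2^2\le0 .
\end{equation}
Thus $\q{v}_i=\q{p}$ for every $i\in\mathcal{I}_k$, and the projection turns each of these $\q{v}_i$ from nonzero to zero.

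A zero column stays zero, so this happens to each $i$ at most once. Therefore $\mathcal{I}_{k_1},\dots,\mathcal{I}_{k_r}$ are $r$ disjoint nonempty subsets of $\{1,\dots,r\}$. They must be its $r$ singletons, which means that $\q{x}_{k_1},\dots,\q{x}_{k_r}$ are $\q{y}_1,\dots,\q{y}_r$ in some order.
\end{proof}

\begin{remark}
In \cite{PN} the conclusion is phrased as correct identification of the column set. Theorem \ref{thm:main} gives $\mathcal{K}=\mathcal{K}^*$ whenever no column outside $\mathcal{K}^*$ is a positive multiple of a source. Otherwise the set in Definition \ref{def:sep} is not unique, and $\mathcal{K}$ is one of the valid choices.
\end{remark}

\subsection{Quaternion SPA without the rank condition}

The rank condition was used only to obtain $r$ nonzero pivots. Without it, the same argument gives the following result.

\begin{proposition}\label{prop:deficient}
Let $\q{M}\in\mathbb{H}_S^{m\times n}$ be $r$-separable with real rank $\rho\le r$. The first $\rho$ steps of QSPA are well defined and select columns with pairwise disjoint supports. At least $2\rho-r$ of these columns are positive multiples of distinct sources.
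\end{proposition}

\begin{proof}
The first paragraph of the preceding proof now gives $\rho$ nonzero pivots, and disjointness follows from \eqref{eq:var} as before. If $s$ of the $\rho$ supports are singletons, then $s+2(\rho-s)\le r$, that is, $s\ge2\rho-r$.
\end{proof}

The next example attains this bound.

\begin{example}\label{ex:tie}
Consider the normalized matrix
\[
\q{M}=\Big(1+\mathtt{i},\quad 1-\mathtt{i},\quad 1+\tfrac{\mathtt{j}+\mathtt{i}}{2},\quad 1+\tfrac{\mathtt{j}-\mathtt{i}}{2},\quad 1+\tfrac{\mathtt{j}}{2}\Big)\in\mathbb{H}_S^{1\times5}.
\]
Its first four columns are the vertices of a trapezoid, and the fifth is the midpoint of the third and fourth. Hence $r=4$ and $\rho=3$. The first two columns are orthogonal and longer than the rest, so QSPA selects them first. This leaves $\q{Z}=(0,0,\mathtt{j}/2,\mathtt{j}/2,\mathtt{j}/2)$, and the third step may select the fifth column. The supports are then $\{1\}$, $\{2\}$ and $\{3,4\}$, and exactly $2\rho-r=2$ sources are found.
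\end{example}

\begin{remark}
It may seem that the bound $\|\q{z}_j\|_2\le\max_i\|\q{v}_i\|_2$, which follows from the triangle inequality, already proves Theorem \ref{thm:main}. It shows only that some source attains the maximum. In Example \ref{ex:tie} the bound holds at every step, yet a mixed column can be selected. A complete proof must therefore rule out such ties. In \cite{GV} this is done through the independence of the projected sources, and here it is done by the count.
\end{remark}

\section{Conclusion}

In this paper, we proved the correctness of QSPA from one observation: a step annihilates every source that contributes to the selected column. If the real rank is $r$, the algorithm runs for $r$ steps, so each step uses exactly one source. If the rank is smaller, the same count bounds the number of mixed selections. The Stokes constraint entered only through the normalization, so the proof applies equally to SPA on real separable matrices whose weights sum to one.

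\end{document}
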